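\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{pf}{Proof}
\newproof{potmain}{Proof of Theorem \ref{thm:main}}
\newproof{potgeo}{Proof of Theorem \ref{thm:geo}}
\newproof{potdp}{Proof of Theorem \ref{thm:dp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{A Bicriteria Approximation Scheme for Colorful Sum of Radii with Logarithmically Many Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the colorful sum of radii problem, the $n$ points of a metric space are divided into $\omega$ classes. We seek at most $k$ balls of minimum total radius that leave at most $m_i$ points of class $i$ uncovered. Liu, Gutin, Xu and Zhang (2025) gave a $(2+\eps)$-approximation in time exponential in $k+\sum_i m_i$, and a $(7+\eps)$-approximation in time exponential in $k$ with a further factor $n^{\omega^2}$. We give a randomized $(1+\eps)$-approximation that opens at most $k$ balls, leaves at most $(1+\delta)m_i$ outliers in class $i$, and runs in time $(1/\delta)^{O(\omega)}n^{O(\log(1/\eps))}$. For fixed $\eps$ and $\delta$ this is polynomial for $O(\log n)$ classes, whatever the numbers of centers and outliers. The range is optimal for every $\delta\in[1/n,1/2]$: unless \textsc{Clique} has a randomized FPT algorithm, no constant ratio is achievable in polynomial time once $\omega\log(1/\delta)$ may grow faster than $\log n$. Our main tool is a deterministic method that adds $\omega$ nonnegative budgets, each met within a factor $1+\delta$, to any additive dynamic program of size $N$ in time $(1/\delta)^{O(\omega)}N^{O(1)}$. The classical bound is $(N/\delta)^{O(\omega)}$.
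\end{abstract}

\end{frontmatter}

\section{Introduction}
Many clustering problems ask for $k$ balls that cover a metric space on $n$ points. The $k$-center objective charges only for the largest ball, so it may cut a natural group of points in two for a negligible gain. The sum of radii objective charges for every ball and is less prone to this behavior \cite{hansen}.

The sum of radii problem is NP-hard but has a quasi-polynomial approximation scheme \cite{gibson}. For two decades, work on polynomial-time algorithms concentrated on constant ratios \cite{cp,fj,buchem}, and a $(2+\eps)$-approximation was found in FPT (fixed-parameter tractable) time with parameter $k$ \cite{chen}. Grandoni, Gupta and Yadav then obtained a parameterized approximation scheme \cite{ggyfpt} and a polynomial-time approximation scheme (PTAS) \cite{ggy}. Feng et al.\ \cite{feng} gave a deterministic PTAS that allows outliers and runs in time $n^{O(\log(1/\eps))}$. Building on a reduction of Gadekar \cite{gadekar}, they showed that this exponent is optimal under the $k$-Orthogonal Vectors Hypothesis.

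A single outlier budget permits a solution to discard an entire minority. The colorful model of Bandyapadhyay et al.\ \cite{bipv} prevents this by giving each of $\omega$ classes its own budget $m_i$. For colorful $k$-center with constant $\omega$, Anegg et al.\ \cite{anegg} obtained ratio $4$ and Jia et al.\ \cite{jia} ratio $3$. For the sum of radii, Chekuri et al.\ \cite{chekuri} obtained ratio $O(\log\omega)$ when the number of balls is unrestricted. Liu et al.\ \cite{liu} gave constant ratios with $k$ balls. Writing $m=\sum_i m_i$, they obtain $2+\eps$ in time exponential in $k+m$, and $7+\eps$ in time $O(n^{\omega^2}((k+m)\log(k/\eps))^k)$. Thus one of their algorithms pays exponentially for every outlier, and the other has $\omega$ in the exponent of $n$. This raises the question of how many classes an efficient algorithm can protect.

The PTAS of \cite{feng} is a dynamic program, and one may try to store an outlier count for each class in its table. This costs a factor $n^{O(\omega)}$. The classical rounding methods for several objectives \cite{warburton,py} allow each budget to be exceeded by a factor $1+\delta$, but still cost $(n/\delta)^{O(\omega)}$. Rounding errors add up, so the grid must become finer as the computation becomes deeper. Even logarithmic depth leads to a factor $(\log n)^{\omega}$, which is superpolynomial for $\omega=\Theta(\log n)$. Recent work adds constraints to dynamic programs for packing problems \cite{agtw}, rounds linear relaxations of general dynamic programs \cite{blr}, and treats multidimensional knapsack with slack in time $2^{(\omega/\delta)^{O(\omega)}}n^{O(1)}$ \cite{brinkop}.

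\paragraph{Our contributions}
Call a family of at most $k$ balls \emph{$\delta$-feasible} if it leaves at most $(1+\delta)m_i$ points of each class $i$ uncovered. We always compare its cost with the optimum for the original budgets. Our lower bounds assume that \textsc{Clique} has no randomized FPT algorithm.
\begin{enumerate}
\item Our main result is a randomized algorithm that finds a $\delta$-feasible $(1+\eps)$-approximation in time
\[
(1/\delta)^{O(\omega)}\,n^{O(\log(1/\eps))}
\]
(Theorem~\ref{thm:main}). For fixed $\eps$ it is polynomial whenever $\omega\log(1/\delta)=O(\log n)$. This includes $O(\log n)$ classes with any fixed slack. At $\delta=1/n$ it includes any fixed number of classes with no slack.
\item For every $\delta=\delta(n)\in[1/n,1/2]$, this range cannot be enlarged. Beyond it, no polynomial-time algorithm achieves even ratio $2^n$ (Theorem~\ref{thm:lower}).
\item If $\omega$ is unrestricted and $\delta\le 1/2$ is fixed, the threshold ratio for $\delta$-feasible solutions in FPT time with parameter $k$ is $2$ (Theorems~\ref{thm:two} and~\ref{thm:twohard}). So exponential time in $k$ cannot replace exponential time in $\omega$.
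\end{enumerate}

The main new ingredient is Theorem~\ref{thm:dp}, which adds $\omega$ approximate budgets to any additive dynamic program in time single-exponential in $\omega$. It applies, for example, to shortest paths with $O(\log n)$ resource constraints (Corollary~\ref{cor:path}). We cut the unknown solution into a few light pieces and replace them one at a time. A replacement has to agree with the original piece in only $\omega/16$ linear measurements, which depend on the error accumulated so far. The required precision rises from $\delta$ to $\delta^8$, but the quantity $\omega\log(1/\delta)$ halves, and we can recurse.

The geometric part of the proof adapts the ideas of Feng et al.\ \cite{feng}. We have not optimized the constants in the exponents, and they are large.

\section{Preliminaries}
An instance consists of a metric space $(P,d)$ with $n\ge2$ points, a partition $P=P_1\cup\dots\cup P_\omega$, an integer $k\in[n]$, and integer budgets $0\le m_i\le|P_i|$. Put $\rho_i=|P_i|-m_i$. A ball $B=B(c_B,r_B)$ consists of the points within distance $r_B$ of its center $c_B\in P$. The cost of a family of balls is the sum of their radii. A family is \emph{feasible} if it is $0$-feasible, and $\OPT$ is the least cost of a feasible family. For $X\subseteq P$, let $\OPT(X)$ be the least cost of covering $X$ with at most $k$ balls. In an optimal family every radius is a distance in $P$.

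Throughout, $\eps,\delta\in(0,1/2]$ and $\log$ is the binary logarithm. Running times omit a fixed polynomial in the bit length of the input numbers. The following exchange argument is standard; see \cite{gibson,feng}.

\begin{lemma}\label{lem:sparse}
Let $\mathcal O$ be a family attaining $\OPT(X)$, and let $Y\subseteq P$ be nonempty with diameter at most $D$, where $D>0$. The balls of $\mathcal O$ contained in $Y$ have total radius at most $D$. Moreover, at most $5\lceil\log(2/\eps)\rceil$ balls of $\mathcal O$ meet $Y$ and have radius in $(D,2D/\eps]$.
\end{lemma}
\begin{pf}
Fix $y\in Y$. If $Y$ contains balls of $\mathcal O$, they can be replaced by $B(y,D)$, which proves the first claim. For $s\ge D$, the balls that meet $Y$ and have radius in $(s,2s]$ lie in $B(y,5s)$. By optimality there are fewer than five of them. Sum over $s=D,2D,4D,\dots$.
\qed
\end{pf}

We use a model of dynamic programming similar to that of \cite{blr}. A \emph{program} consists of \emph{states} and \emph{rules}. A rule has a head state, a possibly empty list of child states, and a rational cost. A \emph{derivation} of a state $u$ is a finite tree whose root is labelled by a rule with head $u$, and whose subtrees at the root are derivations of the child states of that rule. A \emph{load function} $a$ gives each rule a vector in $\mathbb Q_{\ge0}^{\omega}$. The cost $\cost(T)$ and the load $a(T)$ of a derivation $T$ are sums over its nodes. A program has \emph{size} at most $N$ if it has at most $N$ states and $N$ rules, each rule has at most $N$ children, and every derivation has at most $N$ nodes.

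Our lower bounds use the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$:
\begin{quote}
(H) \textsc{Clique}, parameterized by the size of the clique, has no randomized FPT algorithm with bounded error.
\end{quote}
The reductions are deterministic, so $\mathrm{FPT}\ne\mathrm W[1]$ suffices to exclude deterministic algorithms. We do not use the Exponential Time Hypothesis.

\section{$(2+\eps)$-approximation with time exponential in $k$}
We first determine what the parameter $k$ alone can achieve. The algorithm combines the iterative covering of \cite{chen,liu} with sampling from the uncovered points, as used for $k$-center with outliers by Ding et al.\ \cite{ding}.

\begin{theorem}\label{thm:two}
For any number of classes, a $\delta$-feasible family of cost at most $(2+\eps)\OPT$ can be found with probability at least $1/2$ in time $(8k/(\eps\delta))^k n^{O(1)}$.
\end{theorem}
\begin{pf}
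Fix an optimal family, and try every distance $r$ as its largest radius. Let $\tau=\eps r/(2k)$. A \emph{run} starts with no balls and repeats the following step at most $k$ times. If the current family is $\delta$-feasible, stop. Otherwise take a class $i$ with more than $(1+\delta)m_i$ uncovered points. Choose one such point $p$ and an integer $0\le j\le\lceil2k/\eps\rceil$ uniformly at random, and open $B(p,2j\tau)$.

Call the step \emph{lucky} if $p$ lies in an optimal ball $B$ with $r_B\le j\tau\le r_B+\tau$. At most $m_i$ candidates for $p$ lie in no optimal ball. For the correct $r$, a step is therefore lucky with probability at least $\frac{\delta}{1+\delta}\cdot\frac{\eps}{4k}\ge\frac{\eps\delta}{8k}$. A lucky step covers all of $B$, so different lucky steps use different optimal balls. A run with only lucky steps thus ends with a $\delta$-feasible family of cost at most $2(\OPT+k\tau)\le(2+\eps)\OPT$. We make $\lceil(8k/(\eps\delta))^k\rceil$ runs for each $r$ and keep the cheapest $\delta$-feasible result.
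\qed
\end{pf}

For $\delta=1/(2+\max_i m_i)$ the output is feasible. The ratio cannot be improved.

\begin{theorem}\label{thm:twohard}
Assume (H) and fix $\eps,\delta\in(0,1/2]$. If $\omega$ is unrestricted, no algorithm finds a $\delta$-feasible family of cost at most $(2-\eps)\OPT$ with probability at least $1/2$ in time $f(k)n^{O(1)}$, for any computable $f$.
\end{theorem}
\begin{pf}
Lin \cite{lin} proved that, for every fixed $\eps>0$, it is W[1]-hard with parameter $k$ to distinguish graphs with a clique of size $k$ from graphs with no clique of size at least $\eps k$. Let $(V,E)$ be such a graph, with $|V|\ge2$.

Create $k$ zones at mutual distance $2k+1$. Each zone has a \emph{hub} for every $u\in V$. All hubs form one class, with budget $0$. For every two zones $g<g'$ and every ordered pair $(u,u')$ of equal or nonadjacent vertices, create a class with budget $1$ consisting of two new \emph{tokens}. One lies in zone $g$ and has label $u$. The other lies in zone $g'$ and has label $u'$. Within a zone, a token with label $u$ is at distance $2$ from hub $u$ and from the other tokens. All remaining distances within a zone are $1$. This is a metric.

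The unit ball at hub $u$ covers its zone except for the tokens labelled $u$. Hence a clique of size $k$ gives a feasible family of cost $k$.

Conversely, consider a $\delta$-feasible family of cost at most $(2-\eps)k$. It covers all hubs, so it has exactly one ball in each zone, of radius at least $1$. At least $\eps k$ of these balls have radius less than $2$. Each of them covers all hubs of its zone, and is therefore centered at a hub. No class has two uncovered tokens, so these hubs correspond to distinct, pairwise adjacent vertices.
\qed
\end{pf}

\section{$(1+\eps)$-approximation with time exponential in $\omega$}
We now state the main result. Its guarantee is stronger than $\delta$-feasibility, since it also covers at least $(1-\delta)\rho_i$ points of each class.

\begin{theorem}\label{thm:main}
There is a randomized algorithm for the colorful sum of radii problem that runs in time $(1/\delta)^{O(\omega)}n^{O(\log(1/\eps))}$ and returns at most $k$ balls leaving at most $m_i+\delta\min\{m_i,\rho_i\}$ points of each class $P_i$ uncovered. With probability at least $1/2$, their cost is at most $(1+\eps)\OPT$.
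\end{theorem}

Repetition increases the success probability. The theorem follows from two statements. The first does not involve the colors, and the second does not involve the metric.

\begin{theorem}\label{thm:geo}
Given $(P,d)$, $k$ and $\eps$, one can sample in time $n^{O(\log(1/\eps))}$ a program of size $n^{O(\log(1/\eps))}$, with a start state and with rules labelled ``serve $p$'' and ``discard $p$'' for $p\in P$, such that the following hold.
\begin{enumerate}
\item[(i)] Every derivation $T$ of the start state uses exactly one of these two labels for each point, exactly once. It specifies at most $k$ balls, of total radius $\cost(T)$, that cover the served points.
\item[(ii)] For each fixed $X\subseteq P$ with $|X|>k$, with probability at least $1/2$ some derivation of the start state serves exactly $X$ and costs at most $(1+\eps)\OPT(X)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dp}
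Given a program of size $N$ with loads in $\mathbb Q_{\ge0}^\omega$, a deterministic algorithm computes in time $(1/\delta)^{O(\omega)}N^{O(1)}$ a list of derivations with the following property. For every derivation $T$ with $a(T)\in[0,1]^\omega$, the list contains a derivation $T'$ of the same state such that
\[
\cost(T')\le\cost(T)\qquad\text{and}\qquad\|a(T')-a(T)\|_\infty\le\delta .
\]
\end{theorem}

\begin{potmain}
If $\sum_i\rho_i\le k$, balls of radius zero suffice. Otherwise let $X$ consist of exactly $\rho_i$ points of each class, all covered by one fixed optimal family. Then $|X|>k$ and $\OPT(X)=\OPT$.

Sample the program of Theorem~\ref{thm:geo}, and put $\mu_i=\min\{m_i,\rho_i\}$. For $p\in P_i$, place load $1/\max\{1,\mu_i\}$ in coordinate $i$ on the rule ``discard $p$'' if $m_i\le\rho_i$, and on the rule ``serve $p$'' otherwise. All other loads are zero. Apply Theorem~\ref{thm:dp}. Among the listed derivations of the start state that discard at most $m_i+\delta\mu_i$ points of every class, take a cheapest one and return its balls. If there is none, return one ball covering $P$.

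With probability at least $1/2$, the derivation $T$ of Theorem~\ref{thm:geo}(ii) exists. It discards exactly $m_i$ points of $P_i$, so $a(T)\in[0,1]^\omega$. The number of points of $P_i$ discarded by $T'$ differs from $m_i$ by at most $\delta\max\{1,\mu_i\}$. This difference is an integer and $\delta<1$, so it is at most $\delta\mu_i$. Thus $T'$ is a candidate, and its cost is at most $(1+\eps)\OPT$.
\qed
\end{potmain}

Section~\ref{sec:geo} proves Theorem~\ref{thm:geo}. Section~\ref{sec:alg} describes the algorithm for Theorem~\ref{thm:dp}, and Section~\ref{sec:analysis} analyzes it. The last two can be read independently of the first.

\subsection{Bridging sum of radii and dynamic programs}\label{sec:geo}
This subsection follows the randomized construction of Feng et al.\ \cite{feng}. We take from them the choice of pivots by density, the single enlargement of shared balls, the protection of balls near earlier cuts, and the argument that skipping bad radii costs little probability. Their theorem is stated for one outlier count. We need an arbitrary target set $X$, so we give a complete proof.

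Fix $X$ and a family $\mathcal O$ attaining $\OPT(X)$. These are used only in the analysis. The construction is carried out for every positive distance $r$, and we analyze the case in which $r$ is the largest radius in $\mathcal O$. Set
\[
L=\lceil\log(2n^2/\eps)\rceil,\qquad D_\ell=nr/2^\ell\quad(0\le\ell\le L).
\]
We construct \emph{regions} at each scale $D_\ell$. A region of scale $D$ is a nonempty set of diameter at most $D$. The regions of scale $D_0$ are the components of the graph that joins points at distance at most $r$. A ball \emph{crosses} a set if it meets both the set and its complement. No ball of $\mathcal O$ crosses a component.

\paragraph{Partitioning a region}
Let $S$ be a region of scale $D>D_L$. Choose \emph{pivots} $z_1,z_2,\dots$ as follows. Among the points of $S$ at distance more than $D/8$ from $z_1,\dots,z_{t-1}$, let $z_t$ maximize $|B(z_t,D/16)\cap S|$. Stop when there is no such point.

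Start with the \emph{residual set} $U=S$. For $t=1,2,\dots$, choose an \emph{offset} $\xi_t\in[0,D/8]$ and remove the \emph{piece} $U\cap B(z_t,D/8+\xi_t)$ from $U$. The nonempty pieces partition $S$, and they are regions of scale $D/2$.

The sets $B(z_t,D/16)\cap S$ are disjoint and have nonincreasing sizes. A point $x$ of the $t$-th piece was eligible when $z_t$ was chosen. Therefore
\begin{equation}\label{eq:density}
|B(x,D/16)\cap S|\le|S|/t .
\end{equation}

\paragraph{Sampling the offsets}
For $b\ge0$ let $K_b=2^{2^b}$. \emph{Batch} $b$ consists of the pivots $z_t$ with $K_b\le t+1<K_b^2$. A \emph{task} $(S,D,b,U)$ asks to process batch $b$ of the region $S$, starting from the nonempty residual set $U$. A \emph{trial} of this task draws the offsets of the batch independently from the exponential distribution of rate
\[
\beta=16\ln(2K_b^2)/D,
\]
truncated at $D/8$. The trial creates the task $(S',D/2,0,S')$ for each nonempty piece $S'$, provided that $D/2>D_L$. If the new residual set $U'$ is nonempty, it also creates $(S,D,b+1,U')$.

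Each component $S$ gives an initial task $(S,D_0,0,S)$ of \emph{weight} $1$. Every task has independent trials numbered $j=1,2,\dots$. The $j$-th trial, and each task it creates, has $(2j)^2$ times the weight of the parent task. The algorithm performs exactly the trials of weight at most
\[
\Lambda=(4n)^2(4^Ln^8)^{196}=(n/\eps)^{O(1)}.
\]
Fix an order of the components. Let $\mathcal F$ contain the components, the unions of their final segments, and all nonempty pieces and residual sets formed during the performed trials.

\begin{lemma}\label{lem:size}
At most $n\Lambda$ trials are performed. Hence $|\mathcal F|=(n/\eps)^{O(1)}$.
\end{lemma}
\begin{pf}
Fix $x\in P$. A trial creates at most one task whose residual set contains $x$. So a trial of such a task is determined by the sequence of trial numbers leading to it. Over all nonempty sequences, the reciprocals of the weights sum to $\sum_{s\ge1}(\pi^2/24)^s<1$. At most $\Lambda$ sequences therefore have weight at most $\Lambda$.
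\qed
\end{pf}

\paragraph{Good offsets}
Set $\kappa=2^{14}$, $h=2^{19}$ and $\alpha=2^{-30}$. Consider a region $S$ of scale $D$. A ball $B\in\mathcal O$ contained in $S$ is \emph{protected} if $B\subseteq B(c_A,\alpha D)$ for some $A\in\mathcal O$ that crosses $S$ and has $r_A\le D$.

When a pivot is about to be processed, call a ball of $\mathcal O$ \emph{intact} if it lies in the current residual set. An offset $\xi$ \emph{splits} an intact ball if that ball crosses the resulting piece. The offsets that split $B$ lie in an interval of length at most $2r_B$. Let $W(\xi)$ be the total radius of the intact balls that meet the piece. An offset $\xi\in[0,D/8]$ is \emph{good} if it splits no ball, or if all of the following hold:
\begin{enumerate}
\item[(a)] $W(\xi)>D/128$;
\item[(b)] it splits at most $128$ balls;
\item[(c)] it splits no protected ball.
\end{enumerate}
A trial is good if all its offsets are good.

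\begin{lemma}\label{lem:cross}
Good offsets split at most $\kappa$ balls in total within one region. If all offsets leading to a region $Y$ of scale $D'$ are good, then at most $h$ balls of $\mathcal O$ of radius at most $D'$ cross $Y$.
\end{lemma}
\begin{pf}
By Lemma~\ref{lem:sparse}, the intact balls of a region of scale $D$ initially have total radius at most $D$. Each pivot lowers this total by $W(\xi)$. By (a) and (b), fewer than $128$ pivots split a ball, and each splits at most $128$. This proves the first claim.

A ball that crosses $Y$ is split in the last ancestor region of $Y$ that contains it. Let $A$ and $B$ cross $Y$ and have radius at most $D'$. Then $B\subseteq B(c_A,4D')$. Suppose that $B$ is split in an ancestor $S$ of scale at least $4D'/\alpha=2^{32}D'$, and that $A$ is split in a strictly earlier ancestor. Then $A$ crosses $S$, so $B$ is protected in $S$. This contradicts (c).

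Thus at most one ancestor of scale at least $2^{32}D'$ splits balls of the kind being counted. There are at most $31$ other ancestors, so the total is at most $32\kappa=h$.
\qed
\end{pf}

\begin{lemma}\label{lem:trial}
If all offsets leading to the task $(S,D,b,U)$ are good, then each of its trials is good with probability at least $K_b^{-97}$.
\end{lemma}
\begin{pf}
Consider one pivot. We first bound the measure of the bad offsets. The intact balls met by offsets with $W(\xi)\le D/128$ have total radius at most $D/128$, because the pieces grow with $\xi$. So the offsets that split a ball and violate (a) have measure at most $D/64$. The splitting intervals have total length at most $2D$, so the offsets violating (b) have measure at most $D/64$. By Lemma~\ref{lem:cross}, each protected ball lies in one of at most $h$ sets of diameter at most $2\alpha D$. So the offsets violating (c) have measure at most $2h\alpha D=D/1024$.

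Let $g(\xi)$ be the measure of the good offsets in $[0,\xi]$. We have shown that $g(D/8)\ge D/16$. Every bad offset in $[0,\xi]$ splits a ball counted in $W(\xi)$, and hence
\[
\xi\le g(\xi)+2W(\xi).
\]

Put $\theta=1-e^{-\beta D/16}=1-1/(2K_b^2)$. We claim that if $j$ pivots of the batch remain and the intact balls have total radius $R$, then all remaining offsets are good with probability at least $\theta^je^{-2\beta R}$. This is clear for $j=0$. For $j>0$, induction bounds the probability from below by
\begin{align*}
\int_{\text{good}}\beta e^{-\beta\xi}\,\theta^{j-1}e^{-2\beta(R-W(\xi))}\,d\xi
&\ge\theta^{j-1}e^{-2\beta R}\int_{\text{good}}\beta e^{-\beta g(\xi)}\,d\xi\\
&=\theta^{j-1}e^{-2\beta R}\bigl(1-e^{-\beta g(D/8)}\bigr)
\ge\theta^je^{-2\beta R}.
\end{align*}
Initially $j\le K_b^2$ and $R\le D$. So a trial is good with probability at least $\frac12(2K_b^2)^{-32}\ge K_b^{-97}$.
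\qed
\end{pf}

For the analysis, imagine that all trials are drawn, whatever their weight. Starting from the initial tasks, follow the first good trial of each task. By Lemma~\ref{lem:trial} it exists almost surely. Call the resulting partitions the \emph{reference hierarchy}.

\begin{lemma}\label{lem:reference}
With probability at least $3/4$, the algorithm performs all trials of the reference hierarchy.
\end{lemma}
\begin{pf}
Fix $x\in P$ and follow the tasks of the reference hierarchy whose residual set contains $x$. Let $b(i)$ be the batch of the $i$-th such task, and let $J_i$ be the number of its first good trial. Conditioned on the earlier tasks and their trials, $J_i$ has expectation at most $K_{b(i)}^{97}$. The number of tasks on this path is bounded, so $\prod_iJ_i/K_{b(i)}^{97}$ has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $3/4$ this product is at most $4n$ for every $x$.

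Let $S_\ell$ be the region of scale $D_\ell$ that contains $x$, and put $S_\ell=\{x\}$ for $\ell>L$. For $\ell<L$, suppose that $x$ lies in piece $t_\ell$ of $S_\ell$. Since $S_{\ell+4}\subseteq B(x,D_\ell/16)\cap S_\ell$, inequality \eqref{eq:density} gives $t_\ell\le|S_\ell|/|S_{\ell+4}|$. Hence $\prod_\ell t_\ell\le n^4$.

In $S_\ell$ the point $x$ passes through batches $0,\dots,b$, where $K_b\le t_\ell+1$. We have $K_0\cdots K_b\le K_b^2\le4t_\ell^2$, and so $\prod_iK_{b(i)}\le4^Ln^8$. On the event above, the last trial on the path has weight
\[
\prod_i(2J_i)^2\le\Bigl(4n\prod_iK_{b(i)}^{98}\Bigr)^2\le\Lambda ,
\]
and the earlier trials have smaller weights.
\qed
\end{pf}

An offset matters only through the piece it produces, for which there are at most $n+1$ possibilities. These can be sampled in polynomial time with exponentially small error. The gap between $3/4$ and $1/2$ absorbs this error.

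\begin{potgeo}
For a ball $B$ whose radius is a distance in $P$, possibly zero, define its \emph{enlargement}
\[
B^+=B\bigl(c_B,(1+\eps/2)r_B+D_L\bigr).
\]
For each $r$ there are at most $n^2$ enlargements. Let $h'=h+\kappa+5\lceil\log(2/\eps)\rceil+1$. For each $r$ the program has states $(Y,H,j)$. Here $Y\in\mathcal F$, the set $H$ consists of at most $h'$ enlargements that have already been paid for, and $0\le j\le k$ bounds the number of further balls. There are three kinds of rules with head $(Y,H,j)$.
\begin{itemize}
\item \emph{Open.} If $j\ge1$ and $|H|<h'$, pay the radius of an enlargement $B^+$ and pass to $(Y,H\cup\{B^+\},j-1)$.
\item \emph{Divide.} Pass to $(Y_1,H_1,j_1)$ and $(Y_2,H_2,j_2)$, where $Y_1,Y_2\in\mathcal F$ partition $Y$, $H_1,H_2\subseteq H$ and $j_1+j_2=j$.
\item \emph{Stop.} Pass to one child for each $p\in Y$. The child is the state $\mathrm{in}(p)$ if a ball of $H$ covers $p$, and $\mathrm{out}(p)$ otherwise.
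\end{itemize}
The state $\mathrm{out}(p)$ has only the childless rule ``discard $p$''. The state $\mathrm{in}(p)$ has the childless rule ``serve $p$'' and a rule passing to $\mathrm{out}(p)$. The start state chooses $r$ and passes to $(P,\emptyset,k)$. Only \emph{Open} has a cost. Property (i) is immediate, and Lemma~\ref{lem:size} gives the bounds on size and time.

For (ii), assume the event of Lemma~\ref{lem:reference}. We view the reference hierarchy as a binary tree of sets in $\mathcal F$. First the components are separated from $P$ one at a time. Then the pieces are separated from each region one at a time. Steps with an empty side need no division. A residual set has the scale of its region.

We follow this tree, maintaining $H=\{B^+:B\in\mathcal O\text{ crosses }Y\}$. Separating the components opens no ball. At a region or residual set $Y$ of scale $D$ there are three cases.

\textbf{Case 1:} A ball $B\in\mathcal O$ with $r_B>2D/\eps$ crosses $Y$. Then $Y\subseteq B^+$, and we stop.

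\textbf{Case 2:} Case 1 does not apply and $D=D_L$. If $Y$ contains a ball $B\in\mathcal O$, we open $B^+$ for one such ball, and this covers $Y$. Otherwise every point of $X\cap Y$ lies in a crossing ball. In either event we stop.

\textbf{Case 3:} Neither case applies. We open the enlargements of the balls split by the next piece, and then divide.

In Cases 2 and 3, Lemmas~\ref{lem:sparse} and~\ref{lem:cross} show that $|H|$ stays at most $h'$. Indeed, at most $5\lceil\log(2/\eps)\rceil$ of the original balls have radius greater than $D$. Of the others, at most $h$ cross the current region, at most $\kappa$ are split within it, and at most one is opened in Case 2.

Whenever we stop, $H$ covers $X\cap Y$, so we can serve exactly $X$. Each ball of $\mathcal O$ is opened at most once, namely at the last set of the tree that contains it. The counters $j$ can therefore be chosen consistently. The cost is at most
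\[
(1+\eps/2)\OPT(X)+kD_L\le(1+\eps/2)\OPT(X)+\eps r/2\le(1+\eps)\OPT(X).
\]
\qed
\end{potgeo}

\subsection{Main algorithm}\label{sec:alg}
We turn to Theorem~\ref{thm:dp}. Delete the states that have no derivation, together with the rules that use them. Replace each rule with more than two children by a chain of rules with two children. This changes $N$ polynomially. We may also assume that $1/\delta$ is a power of two and $\delta\le2^{-13}$, which changes $1/\delta$ polynomially.

A \emph{fragment} is defined like a derivation, except that one child position of one node may be left unfilled. This position is its \emph{hole}. The \emph{type} of a fragment is $(u,v)$, where $u$ is the head of its root and $v$ is the state of its hole. We put $v=\bot$ if there is no hole. Every fragment extends to a derivation, so it has at most $N$ nodes. A fragment inside a larger one can be exchanged for any fragment of the same type.

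We say that $F'$ \emph{$\eta$-represents} $F$ if they have the same type, $\cost(F')\le\cost(F)$ and $\|a(F')-a(F)\|_\infty\le\eta$. A list of fragments is a \emph{$\delta$-net} for $a$ if every fragment $F$ with $a(F)\in[0,1]^\omega$ is $\delta$-represented by a member of the list. It suffices to compute a $\delta$-net.

Given a list $\mathcal L$ of fragments, regard each member of type $(u,v)$ as an additional rule with head $u$ and child $v$, or with no child if $v=\bot$. The rule has the cost and load of that member. A fragment is \emph{$q$-assembled from $\mathcal L$} if it is obtained from a fragment of this enlarged program with at most $q$ nodes by expanding the additional rules. Ordinary rounding handles such fragments.

\begin{lemma}\label{lem:assemble}
For $0<\eta\le1/2$, there is a procedure \textsc{Assemble}$(a,\mathcal L,q,\eta)$ that runs in time $(q/\eta)^{O(\omega)}(|\mathcal L|+1)N^{O(1)}$ and returns $(q/\eta)^{O(\omega)}N^2$ fragments. Every fragment that is $q$-assembled from $\mathcal L$ and has load in $[0,2]^\omega$ is $\eta$-represented by one of them.
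\end{lemma}
\begin{pf}
Round the loads of the enlarged program down to multiples of $\eta/q$. For every type, every $j\le q$ and every grid vector $y\in[0,2]^\omega$, compute a cheapest fragment of the enlarged program with that type, $j$ nodes and rounded load $y$, if one exists. We do this by increasing $j$. For each root rule, try all ways of distributing the remaining nodes, the remaining load and the hole among its at most two children. Each child is either the hole or an entry computed earlier. Return the expansions of all entries.

For a fragment with at most $q$ nodes, the true load exceeds the rounded load by an amount in $[0,\eta]$ in each coordinate. So two fragments competing for the same entry have true loads within $\eta$ of each other.
\qed
\end{pf}

Taking $\mathcal L=\emptyset$ and $q=N$ gives the classical bound $(N/\delta)^{O(\omega)}$. We shall find a list $\mathcal L$ for which $q$ depends only on $\delta$. Set
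\[
\gamma=\delta^3,\qquad q=6\delta^{-4},\qquad\delta'=\delta^8 .
\]
Partition $[\omega]$ into $\lceil\omega/32\rceil$ \emph{groups} of at most $32$ coordinates, and write $x(G)=\sum_{j\in G}x_j$ for a group $G$. A \emph{query} is a pair $(I,w)$, where $I\subseteq[\omega]$, $|I|\le\omega/64$, and the entries of $w\in[-1,1]^\omega$ are multiples of $\delta'$. Write $w=w^+-w^-$ for the positive and negative parts. The query defines the linear map
\[
\pi_{I,w}(x)=\left((x_j)_{j\in I},\ \Bigl(\frac{x(G)}{32}\Bigr)_{G},\ \frac{\langle w^+,x\rangle}{\omega},\ \frac{\langle w^-,x\rangle}{\omega}\right).
\]
This map preserves nonnegativity and sends $[0,1]^\omega$ into a unit cube. For $\omega\ge192$, the dimension of that cube is at most
\begin{equation}\label{eq:dim}
\omega/64+\omega/32+3\le\omega/16 .
\end{equation}
Algorithm~\ref{alg:net} solves the projected problem for every query and assembles the answers. All recursive calls use the same program and the same costs.

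\begin{algorithm}[htbp]
\caption{\textsc{Net}$(a,\delta)$}\label{alg:net}
\begin{algorithmic}[1]
\State \textbf{Input:} a load function $a$ of dimension $\omega$ and a precision $\delta$
\If{$\omega<192$}
\State \Return \textsc{Assemble}$(a,\emptyset,N,\delta)$
\EndIf
\State $\mathcal L\gets\emptyset$
\For{every query $(I,w)$}
\State $\mathcal L\gets\mathcal L\cup\textsc{Net}(\pi_{I,w}\circ a,\ \delta^8)$
\EndFor
\State Compute the full load $a(F)$ of every $F\in\mathcal L$
\State \Return \textsc{Assemble}$(a,\mathcal L,6\delta^{-4},\delta/2)$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}\label{sec:analysis}
Call a fragment $F$ \emph{light} if $\|a(F)\|_1\le\delta^4\omega$. We first cut a fragment into light parts. This kind of tree decomposition goes back to Lewis et al.\ \cite{lsh}.

\begin{lemma}\label{lem:parts}
The nodes of a fragment $F$ with $a(F)\in[0,1]^\omega$ can be partitioned into at most $q$ parts, each of which is a single node or a light fragment.
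\end{lemma}
\begin{pf}
Give each node a mass equal to the $\ell_1$-norm of its load. The total mass is at most $\omega$. As long as possible, take a deepest node whose remaining subtree has mass greater than $\delta^4\omega$, mark it, and set that subtree aside. This marks fewer than $\delta^{-4}$ nodes. Also mark the node that carries the hole, if there is one. Then close the set of marked nodes under lowest common ancestors. Fewer than $2\delta^{-4}$ nodes are now marked.

The tree is binary, so the unmarked nodes form at most $4\delta^{-4}$ components. Each has mass at most $\delta^4\omega$, by the choice of deepest nodes. At most one marked node is a child of a given component, since the lowest common ancestor of two would lie in the component. Hence every component is a light fragment. Take the components and the marked nodes as the parts.
\qed
\end{pf}

The next lemma is the central step. We keep each new error almost orthogonal to the sum of the earlier ones, in the spirit of Blackwell's approachability argument \cite{blackwell}. As a result, only a few coordinates can drift far. We hold those coordinates almost fixed, as is done in discrepancy minimization \cite{lm}.

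\begin{lemma}\label{lem:replace}
Let $\omega\ge192$, and suppose that $\mathcal L$ contains a $\delta'$-net for $\pi_{I,w}\circ a$ for every query $(I,w)$. Then every fragment $F$ with $a(F)\in[0,1]^\omega$ is $(\delta/2)$-represented by a fragment that is $q$-assembled from $\mathcal L$.
\end{lemma}
\begin{pf}
Apply Lemma~\ref{lem:parts}. We keep the marked nodes. Let $F_1,\dots,F_s$ be the other parts, and let $v_i=a(F_i)$. Then $s\le q$, $v_i\in[0,1]^\omega$, $\|v_i\|_1\le\delta^4\omega$ and $\sum_i\|v_i\|_1\le\omega$.

For $i=1,\dots,s$ we replace $F_i$ by some $F_i'\in\mathcal L$ of the same type and no greater cost. Let $E_i=\sum_{l\le i}(a(F_l')-v_l)$ be the accumulated error. We maintain two invariants:
\begin{itemize}
\item[(I1)] $\|E_i\|_2^2\le4\gamma\sum_{l\le i}\|v_l\|_1+7i\delta'\omega$;
\item[(I2)] $\|E_i\|_\infty\le\delta/4+2\gamma+i\delta'$.
\end{itemize}
Both hold for $i=0$. Since $7q\delta'=42\delta^4\le\gamma$, they imply
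\begin{equation}\label{eq:error}
\|E_i\|_2^2\le5\gamma\omega\qquad\text{and}\qquad\|E_i\|_\infty\le\delta/2 .
\end{equation}
The second bound for $i=s$ proves the lemma.

Assume the invariants for $E=E_{i-1}$. Let $I$ consist of the coordinates $j$ with $|E(j)|>\delta/4$, together with all groups $G$ with $v_i(G)>\gamma$. By \eqref{eq:error} there are at most $80\gamma\omega/\delta^2=80\delta\omega$ coordinates of the first kind. As $F_i$ is light, at most $\delta\omega$ groups are included. Thus $|I|\le112\delta\omega\le\omega/64$. Obtain $w$ by rounding the entries of $E$ toward zero to multiples of $\delta'$. Then $(I,w)$ is a query.

The net for this query contains a fragment $F_i'$ of the same type as $F_i$, and of no greater cost, such that $\Delta=a(F_i')-v_i$ satisfies
\[
\|\pi_{I,w}(\Delta)\|_\infty\le\delta'.
\]

\emph{Invariant (I2).} If $j\in I$, then $|\Delta(j)|\le\delta'$, so the bound in coordinate $j$ follows from the previous one. If $j\notin I$, then its group $G$ satisfies $v_i(G)\le\gamma$, and hence $a(F_i')(G)\le\gamma+32\delta'\le2\gamma$. Loads are nonnegative, so $|\Delta(j)|\le2\gamma$. In this case we also have $|E(j)|\le\delta/4$, and the bound again follows.

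\emph{Invariant (I1).} We have just seen that $\|\Delta\|_\infty\le2\gamma$. Summing over the groups gives $\|a(F_i')\|_1\le\|v_i\|_1+2\delta'\omega$. Therefore
\[
\|\Delta\|_2^2\le\|\Delta\|_\infty\|\Delta\|_1\le2\gamma\bigl(2\|v_i\|_1+2\delta'\omega\bigr)\le4\gamma\|v_i\|_1+\delta'\omega .
\]
The last two coordinates of $\pi_{I,w}$ give $|\langle w,\Delta\rangle|\le2\delta'\omega$. Also $|\langle E-w,\Delta\rangle|\le\delta'\omega$, because $\|\Delta\|_\infty\le1$. It follows that
\[
\|E+\Delta\|_2^2=\|E\|_2^2+2\langle E,\Delta\rangle+\|\Delta\|_2^2\le\|E\|_2^2+4\gamma\|v_i\|_1+7\delta'\omega ,
\]
which gives (I1).
\qed
\end{pf}

The queries in this proof depend on the unknown fragment and on the earlier replacements. The algorithm does not need to identify them, since it tries all queries.

\begin{potdp}
We show by induction on $\omega$ that Algorithm~\ref{alg:net} returns a $\delta$-net. For $\omega<192$ this follows from Lemma~\ref{lem:assemble}. Otherwise, by \eqref{eq:dim} and induction, the recursive calls return $\delta'$-nets. Let $a(F)\in[0,1]^\omega$. By Lemma~\ref{lem:replace}, $F$ is $(\delta/2)$-represented by a $q$-assembled fragment, whose load lies in $[0,2]^\omega$. By Lemma~\ref{lem:assemble}, that fragment is in turn $(\delta/2)$-represented in the output.

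For the running time, let $\varphi=\omega\log(1/\delta)$. The number of queries is at most $2^\omega(2\delta^{-8}+1)^\omega\le2^{9\varphi}$. By \eqref{eq:dim}, the corresponding quantity in a recursive call is at most
\[
\frac{\omega}{16}\log\frac1{\delta^8}=\frac\varphi2 .
\]
So the number of calls at any depth is at most $2^{9\varphi(1+1/2+1/4+\cdots)}=2^{18\varphi}$, and the depth is at most $\log\omega$.

A base call has dimension less than $192$, so its time and output size are $2^{O(\varphi)}N^{O(1)}$. Every other call returns $2^{O(\varphi)}N^2$ fragments, regardless of the length of its list $\mathcal L$. Hence each call spends time $2^{O(\varphi)}N^{O(1)}$ outside its recursive calls, with absolute constants in both exponents. Over a common denominator, each level adds $O(\varphi)$ bits to the loads. The total time is $2^{O(\varphi)}N^{O(1)}=(1/\delta)^{O(\omega)}N^{O(1)}$.
\qed
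\end{potdp}

We record one consequence outside clustering.

\begin{corollary}\label{cor:path}
Suppose that each arc of an $n$-vertex digraph has a nonnegative cost and consumes nonnegative amounts of $\omega$ resources, each with a positive budget. If some $s$--$t$ path of cost $C$ respects the budgets, then an $s$--$t$ path of cost at most $C$ that respects them within a factor $1+\delta$ can be found deterministically in time $(1/\delta)^{O(\omega)}n^{O(1)}$.
\end{corollary}
\begin{pf}
Scale the budgets to $1$. Use states $(v,j)$ for $0\le j<n$, a rule from $(v,j)$ to $(v',j-1)$ for each arc $vv'$ and $j\ge1$, and childless rules at the states $(t,j)$. Apply Theorem~\ref{thm:dp}. Take a cheapest listed derivation of $(s,n-1)$ with all loads at most $1+\delta$, and remove the cycles from its walk.
\qed
\end{pf}

\section{Inapproximability with more colors}
For fixed $\eps$, the algorithm of Theorem~\ref{thm:main} is polynomial when $\omega=O(\log n/\log(1/\delta))$. We show that this bound cannot be raised by an unbounded factor. Anegg et al.\ \cite{anegg} proved a related bound for colorful $k$-center with exact budgets and superlogarithmic $\omega$, assuming the Exponential Time Hypothesis.

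\begin{theorem}\label{thm:lower}
Assume (H). Let $\delta(n)\in[1/n,1/2]$ be computable in time polynomial in $n$, and let $f$ be computable, nondecreasing and unbounded. No polynomial-time algorithm finds, with probability at least $1/2$, a $\delta(n)$-feasible family of cost at most $2^n\OPT$ on all instances with
\[
\omega\le f(n)\,\frac{\log n}{\log(1/\delta(n))}.
\]
This holds even for points on a line.
\end{theorem}
\begin{pf}
We are asked whether a graph on $\{0,\dots,\nu-1\}$ has a clique of size $s$. We may assume that $3\le s\le\nu$ and that the graph has an edge. Put
\[
n=\nu^7,\qquad\delta=\delta(n),\qquad Q=\min\{\nu,\lfloor1/\delta\rfloor\},\qquad T=\lceil\log_Q\nu\rceil .
\]
Write $v[1],\dots,v[T]$ for the digits of a vertex $v$ in base $Q$.

The points are placed at \emph{sites}, which are arranged in $\lambda=s+\binom s2$ \emph{blocks}. Block $i\in[s]$ has a site for every vertex. Block $\{i,j\}$ has a site for every assignment $(u_i,u_j)$ of adjacent vertices to the indices $i$ and $j$. There are two kinds of classes.
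\begin{itemize}
\item Each block has a class with budget $1$ and one point at each of its sites.
\item Each ordered pair $i\ne j$ and each $t\in[T]$ has two classes, both with budget $Q-1$. The first has $v[t]$ points at site $v$ of block $i$, and $Q-1-u_i[t]$ points at site $(u_i,u_j)$ of block $\{i,j\}$. The second has $Q-1-v[t]$ and $u_i[t]$ points at these sites, respectively.
\end{itemize}
A budget that exceeds the size of its class is lowered to that size, which changes no constraint. There are at most $\nu^4$ sites, each with at most $\nu^3$ points. We bring the number of points to exactly $n$ by adding, at one site, a padding class whose budget equals its size. The points of a site are consecutive integers, and different sites are more than $n2^n$ apart. Let $k$ be the number of sites minus $\lambda$.

A clique of size $s$ selects one site in each block. Cover each of the other sites with one ball. This family is feasible and costs at most $n$.

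Conversely, consider a $\delta$-feasible family of cost at most $n2^n$. Each ball meets only one site, so at least $\lambda$ sites are untouched. Outside the padding class, every budget is at most $Q-1<1/\delta$, and is therefore respected exactly. The classes of the first kind force exactly one untouched site in each block. Let $v$ and $(u_i,u_j)$ be these sites in blocks $i$ and $\{i,j\}$. The classes of the second kind give $v[t]\le u_i[t]$ and $u_i[t]\le v[t]$ for all $t$, so $v=u_i$. The untouched sites of blocks $1,\dots,s$ thus form a clique. An algorithm as in the statement would therefore decide whether the clique exists, provided that the instance has few enough classes.

The number of classes is at most $\lambda+1+2s(s-1)T\le3s^2T$. If $Q=\nu$, then $T=1\le\log n/\log(1/\delta)$. Otherwise $Q\ge\delta^{-1/2}$, and $T\le4\log\nu/\log(1/\delta)$. In both cases
\[
\omega\le3s^2\,\frac{\log n}{\log(1/\delta)} .
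\]
If $f(n)\ge3s^2$, we run the assumed algorithm a constant number of times and check its output. Otherwise $\nu$ is bounded by a computable function of $s$, and we use exhaustive search. This is a randomized FPT algorithm for \textsc{Clique}, contrary to (H).
\qed
\end{pf}

\end{document}
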